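# A short proof that aggregate overhaul and supply chain planning for rotables is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of planning workforce levels, spare stocks, overhauls and replacements for the exchangeable modules, or rotables, of a fleet of assets. Arts and Flapper (2015) proved that this problem is strongly $\mathcal{NP}$-hard. Their proof relies on the strong $\mathcal{NP}$-completeness of bin packing, which in turn requires an arithmetic encoding of a matching problem. We prove the same theorem by one short reduction from satisfiability. No arithmetic encoding is needed, and Cook's theorem is the only result that we use without proof. The reduction adapts a known device from machine scheduling. It produces feasible instances with a constant workforce, unit lead times, cost coefficients 0 and 1, and at most two different labor requirements.

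**Keywords** Maintenance · Aggregate planning · Rotables · $\mathcal{NP}$-hard · Satisfiability

## 1 Introduction

Trains and aircraft contain modules that may stay in service only for a limited time between overhauls. Such a module, called a *rotable*, is exchanged for a ready-for-use spare before its time runs out. It then goes to a workshop, where it is overhauled and becomes a spare itself. Different rotable types compete for the labor in this workshop, so their overhauls have to be planned together.

Arts and Flapper (2015) formulated this task as the *aggregate rotable overhaul and supply chain planning* problem (AROSCP). Their main theorem is that AROSCP is strongly $\mathcal{NP}$-hard, i.e., it remains $\mathcal{NP}$-hard when all numbers in the input are written in unary. They regard periods as bins and overhauls as items, so that the hardness comes from the way in which many different labor requirements add up. Showing that such sums can express a hard problem, while the numbers stay small, is the laborious part of the argument. It is supplied by the literature on bin packing.

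In this paper, we show that this part can be dispensed with. The model lets the cost of an overhaul depend on both its type and its period, so a Boolean formula can be written straight into the costs. The only fact about labor that we then need is that a full period has no room for another overhaul.

Section 2 discusses earlier work. Section 3 gives the model and states the theorem, whose proof is completed in Appendix A. Section 4 relates our construction to bin packing, and Sect. 5 concludes.

## 2 Literature review and contribution

We draw on two streams of work, discussed in Sects. 2.1 and 2.2. Section 2.3 describes what we add.

### 2.1 Rotable planning and bin packing

The only earlier proof of the theorem that we know of is that of Arts and Flapper (2015, Proposition 2 and Appendix A). They give each rotable type one unit that awaits overhaul and one replacement that is due in the last period, and they hold the workforce constant. They also use material costs to keep overhauls out of unwanted periods. We take over these choices.

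Their reduction starts from BIN-PACKING, for which they cite Garey and Johnson (1979). Traced back through that book to the satisfiability problem (SAT), the proof consists of the reductions

SAT → 3-SAT → 3-DIMENSIONAL MATCHING → 4-PARTITION → 3-PARTITION → BIN-PACKING → AROSCP.

One can skip 3-PARTITION, since 4-PARTITION is also a special case of BIN-PACKING. The matching gadgets, and the encoding of matchings in the digits of polynomially bounded integers, still remain.

### 2.2 Scheduling with assignment restrictions

Lenstra et al. (1990) prove hardness results for makespan scheduling in which each job may use only certain machines. Ebenlendr et al. (2008) and Asahiro et al. (2011) treat the case of at most two machines per job, using restricted forms of satisfiability. From these latter reductions we borrow the idea of having a machine for each literal, together with a large job for each variable that blocks one of its two machines. We use none of the theorems of these papers. As we need neither two machines per job nor a constant capacity, we can start from arbitrary formulas in conjunctive normal form and represent each clause by a single job.

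### 2.3 Contribution

Both ingredients above are known. Combining them yields the following.

(a) We prove the theorem of Arts and Flapper with one reduction in place of the chain in Sect. 2.1. This reduction, including the verification of all constraints, is about as long as the last link of that chain alone.

(b) The proof shows that two different labor requirements suffice for strong hardness, when material costs may depend on type and period. The earlier reduction cannot show this unless $\mathcal{P}=\mathcal{NP}$, because a list of items of two sizes can be packed optimally in polynomial time by dynamic programming.

## 3 Model

### 3.1 Mixed integer programming formulation

We use the model and notation of Arts and Flapper (2015, (17)–(41)). The periods $T=\{1,\dots,|T|\}$ are divided into consecutive blocks $T^Y_y$, one for each aggregated period $y\in Y=\{1,\dots,|Y|\}$. A rotable type $i\in I$ is in service during $T^I_i=\{a_i,\dots,p_i\}$, and $I_t$ is the set of types in service in period $t$. Type $i$ has overhaul lead time $L_i$, maximum inter-overhaul time $q_i$, and labor requirement $r_i$ per overhaul.

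The variables are:

- $n_{i,t}$ and $x_{i,t}$, the numbers of overhauls started and replacements made in period $t$;
- $B_{i,t}$ and $H_{i,t}$, the stocks that are ready for use and awaiting overhaul at the start of period $t$;
- $D_{i,t}$ and $U_{i,t}$, the numbers of replacements falling due in period $t$ and made ahead of time by period $t$;
- $W_y$ and $w_t$, the labor hours in aggregated period $y$ and in period $t$;
- $S_i$, the stock bought for a type with $a_i>1$.

The cost coefficients $c$, the flexibility bounds $\delta$ and $\Delta$, and all symbols with superscript d are input. AROSCP is the problem of minimizing

$$\sum_{y\in Y}c^W_yW_y+\sum_{i\in I:\,a_i>1}c^a_iS_i+\sum_{i\in I}\sum_{t\in T^I_i}\bigl(c^m_{i,t}n_{i,t}+c^r_{i,t}x_{i,t}\bigr) \tag{1}$$

subject to the following constraints. For all $i\in I$ and $t\in T^I_i$,

$$B_{i,t}=B_{i,t-1}-x_{i,t-1}+n_{i,t-L_i-1}\qquad(t>a_i), \tag{2}$$

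$$H_{i,t}=H_{i,t-1}+x_{i,t-1}-n_{i,t-1}\qquad(t>a_i), \tag{3}$$

$$n_{i,t}\le H_{i,t}+x_{i,t}, \tag{4}$$

$$x_{i,t}\le B_{i,t}+n_{i,t-L_i}, \tag{5}$$

$$U_{i,t}=U_{i,t-1}+x_{i,t}-D_{i,t}\ge 0, \tag{6}$$

$$D_{i,t}=\begin{cases}D^{\mathrm d}_{i,t}&\text{if }t<a_i+q_i,\\ x_{i,t-q_i}&\text{otherwise.}\end{cases} \tag{7}$$

The workforce satisfies

$$W_y=\sum_{s\in T^Y_y}w_s,\qquad \delta^l_t\frac{W_y}{|T^Y_y|}\le w_t\le\delta^u_t\frac{W_y}{|T^Y_y|}\qquad(y\in Y,\ t\in T^Y_y), \tag{8}$$

$$W_1=W^{\mathrm d},\qquad \Delta^l_yW_y\le W_{y+1}\le\Delta^u_yW_y\qquad(1\le y<|Y|), \tag{9}$$

$$\sum_{i\in I_t}r_in_{i,t}\le w_t\qquad(t\in T). \tag{10}$$

The initial stocks $(B_{i,a_i},H_{i,a_i})$ equal $(B^{\mathrm d}_i,H^{\mathrm d}_i)$ if $a_i=1$, and $(S_i,0)$ otherwise. The other initial conditions are $U_{i,a_i-1}=U^{\mathrm d}_i$ and $n_{i,t}=n^{\mathrm d}_{i,t}$ for $a_i-L_i\le t<a_i$. All variables are nonnegative, $n_{i,t}$ and $x_{i,t}$ are integers, and $S_i\in\mathbb N$. We call a feasible solution a *plan*.

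### 3.2 Instances with one deadline per type

Suppose we are given positive integers $k$ and $\beta$, a finite set $I$, and for each $i\in I$ a positive integer $r_i$ and a set $A_i\subseteq\{1,\dots,k\}$ of *free periods*. These data define an instance of AROSCP as follows.

- *Workforce.* The horizon $T=\{1,\dots,k+1\}$ forms one aggregated period, with $W^{\mathrm d}=(k+1)\beta$ and $\delta^l_t=\delta^u_t=1$. Thus (8)–(9) say precisely that $W_1=(k+1)\beta$ and $w_t=\beta$ for all $t$.
- *Rotables.* Every type has $a_i=L_i=H^{\mathrm d}_i=1$, $\;B^{\mathrm d}_i=U^{\mathrm d}_i=n^{\mathrm d}_{i,0}=0$ and $p_i=q_i=k+1$.
- *Deadlines.* We set $D^{\mathrm d}_{i,k+1}=1$, and $D^{\mathrm d}_{i,t}=0$ for $t\le k$. Constraint (7) says that $D_{i,t}=D^{\mathrm d}_{i,t}$ throughout.
- *Costs.* We set $c^m_{i,t}=1$ for $t\in\{1,\dots,k\}\setminus A_i$. All other cost coefficients are 0.

A *schedule* is a map $\tau:I\to\{1,\dots,k\}$ under which every period $t$ has load $\sum_{i:\tau(i)=t}r_i\le\beta$.

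**Proposition 1** *The instance above has a plan if and only if a schedule exists. It has a plan of cost* 0 *if and only if some schedule satisfies $\tau(i)\in A_i$ for all $i\in I$.*

*Proof* Take a plan and a type $i$. If $n_{i,t}=0$ for all $t\le k$, then (2) gives $B_{i,t}\le B_{i,1}=0$ for all $t$. So (5) gives $x_{i,t}=0$ for all $t$, and $U_{i,k+1}=-1$, contrary to (6). Hence we can choose $\tau(i)\in\{1,\dots,k\}$ with $n_{i,\tau(i)}\ge1$. By (10), $\tau$ is a schedule. If the plan costs 0, then $c^m_{i,\tau(i)}=0$, i.e., $\tau(i)\in A_i$.

Conversely, take a schedule $\tau$. Set $n_{i,t}=1$ if $t=\tau(i)$ and $n_{i,t}=0$ otherwise, so that (10) holds. Install each unit as soon as it is ready:

$$x_{i,t}=n_{i,t-1},\qquad B_{i,t}=0,\qquad H_{i,t}=1-x_{i,t},\qquad U_{i,t}=\sum_{s=1}^t(x_{i,s}-D_{i,s}).$$

The initial conditions hold because $x_{i,1}=0$. On substitution, (2), (3) and (5) become identities, and (4) becomes $n_{i,t}\le1$. Constraint (6) holds because nothing is due before period $k+1$, and $U_{i,k+1}=1-1=0$. So we have a plan, and its cost is the number of types with $\tau(i)\notin A_i$. □

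### 3.3 Complexity

The first sentence of the next proposition is the theorem of Arts and Flapper.

**Proposition 2** *AROSCP is strongly $\mathcal{NP}$-hard. In fact, deciding whether the optimal cost is* 0 *is strongly $\mathcal{NP}$-hard for feasible instances of the form in Sect.* 3.2 *in which the $r_i$ take at most two values.*

Appendix A derives this from Proposition 1 by a reduction from SAT.

## 4 Relation to bin packing

This section is not needed for Proposition 2. BIN-PACKING asks whether items of positive integer sizes $\alpha_1,\dots,\alpha_N$ fit into $\kappa\le N$ bins of capacity $\beta$. Apart from the way periods are aggregated, the reduction of Arts and Flapper is the case of Sect. 3.2 with $k=N$, $r_i=\alpha_i$ and $A_i=\{N-\kappa+1,\dots,N\}$. Thus they use many labor requirements and one common set of free periods, whereas we use two labor requirements and many sets of free periods.

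A reader who accepts the strong $\mathcal{NP}$-completeness of BIN-PACKING (Garey and Johnson 1979) can shorten their reduction too, by deleting the penalized periods. Take $k=\kappa$, $r_i=\alpha_i$ and $A_i=\{1,\dots,\kappa\}$. All costs vanish, and a schedule is the same thing as a packing. By Proposition 1, it is therefore strongly $\mathcal{NP}$-hard even to decide whether an instance of AROSCP is feasible.

## 5 Conclusion

We have derived the strong $\mathcal{NP}$-hardness of AROSCP directly from Cook's theorem. Neither matching gadgets nor numerical partition problems are needed. Hardness already arises when large and small overhauls compete for the periods in which they are cheap.

## Appendix A: Proof of Proposition 2

An instance of SAT consists of Boolean variables $z_1,\dots,z_v$ and $m$ clauses, where $v,m\ge1$. Each clause is a set of literals $z_j$ or $\bar z_j$. The question is whether some truth assignment makes at least one literal of every clause true. This problem is $\mathcal{NP}$-complete (Cook 1971; see Garey and Johnson 1979, Theorem 2.1).

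The idea is to have one period for each literal. Each variable fills the period of its false literal, and each clause has to find room in the period of one of its own literals.

Formally, apply Sect. 3.2 with $k=2v$ and $\beta=m$, and identify the periods $1,\dots,2v$ with the $2v$ literals. There are $v+m$ rotable types:

| Type $i$ | Labor requirement $r_i$ | Free periods $A_i$ |
|---|---|---|
| one for each variable $z$ | $m$ | $\{z,\bar z\}$ |
| one for each clause $C$ | $1$ | the literals of $C$ |

The instance is described by $O(v(v+m))$ nonnegative integers, none larger than $(2v+1)m$, so it can be written in unary in polynomial time. It is feasible by Proposition 1, because sending each variable $z$ to period $z$ and all clauses to period $\bar z_1$ gives a schedule. All costs are nonnegative. By Proposition 1, it remains to show that the formula is satisfiable if and only if some schedule has $\tau(i)\in A_i$ for all $i$.

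Given a satisfying assignment, send each variable to its false literal, and each clause to one of its true literals. A false literal receives one variable and nothing else, so its load is $m$. A true literal receives only clauses, so its load is at most $m$. This is a schedule of the required kind.

Given such a schedule, choose the value of each variable $z$ so that the literal $\tau(z)\in\{z,\bar z\}$ is false. The period of every false literal is then filled by a variable and has no room for a clause. Hence, for every clause $C$, the literal $\tau(C)\in C$ is true. □
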